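\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsthm,amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\pred}[1]{\boldsymbol{1}[#1]}
\newcommand{\mathe}{\mathrm{e}}
\newcommand{\mathd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}

\title{Decoupling Percolation Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider independent bond percolation on a finite graph, with arbitrary edge probabilities, and let $X$ count the clusters having some prescribed property, not necessarily monotone. We show that the union bound is always nearly tight: if each cluster with the property touches at most $w$ edges ($w\ge16$), then
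$\P(X>0)\ge c\min\{1,\E X/\log\log w\}$
for a universal $c>0$. Hence the expected maximum of any nonnegative function of such clusters is within a factor $O(\log\log w)$ of its independent version, although adjacent clusters can have arbitrarily strong positive correlation. The proof combines two further inequalities. One is a H\"older inequality for adaptively queried variables, which for distinct clusters has the optimal exponent $4$. The other is the variance bound $\Var X=O(\log w)\,\E X$.
\end{abstract}

\setcounter{section}{-1}
\section{Prolegomenon}
Our starting point is the note of \citet{K23}; see also \citet{BCK24}. The upper bound in Proposition~\ref{prop:max} is quoted from that note, where it is credited to Pinelis and to \citet{CPK23}. Everything else is proved here, and borrowed ideas are credited where they are used. We do not know whether the factor $\log\log w$ in the main result is necessary.

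\section{Motivation}
In search of a substitute for Slepian's inequality, \citet{K23} showed that Bernoulli variables with nonpositive covariances have an expected maximum comparable to that of their independent version. Positive covariances are allowed if their sum can be controlled, which is usually the hard part of a second moment argument. One would like to know of natural, strongly correlated systems that decouple with no covariance estimate left to check. We show that the clusters of bond percolation are such a system, up to a doubly logarithmic factor, on every graph and at all parameters, critical ones included.

Let $G=(V,E)$ be a finite graph whose edges are open independently with probabilities $p_e\in[0,1]$. For a connected subgraph $C$, let $I_C$ be the indicator that $C$ is a \emph{cluster}, that is, a component of the open subgraph. It depends only on the set $E(C)$ of edges with an endpoint in $C$. Put $w(C)=|E(C)|$, and write $C_v$ for the cluster of a vertex $v$. A \emph{property} is any family $\Q$ of connected subgraphs, and we set
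\[
X=\sum_{C\in\Q}I_C,\qquad \mu=\E X.
\]
Adjacent clusters share closed edges. So if all $p_e<1$ and $C,C'$ are vertex-disjoint, then
\[
\E[I_CI_{C'}]=\E I_C\,\E I_{C'}\prod_{e\in E(C)\cap E(C')}(1-p_e)^{-1},
\]
and the last factor can be arbitrarily large. Nevertheless, our main result (Proposition~\ref{prop:main}) is that
\begin{equation}\label{eq:main}
\min\Big\{1,\frac{\mu}{\log\log w}\Big\}\;\lesssim\;\P(X>0)\;\le\;\min\{1,\mu\}
\end{equation}
whenever $w\ge16$ and $w(C)\le w$ on $\Q$. Throughout, $\lesssim$ hides a universal constant and logarithms are natural. The property may be ``has exactly $k$ vertices'', ``is a tree'', or ``contains a terminal but not the source''.

When the property is preserved by enlarging the cluster, the inequality of \citet{BK85} gives $\P(X\ge k)\le\P(X>0)^k$, and nothing more is needed. For general properties, the Efron--Stein inequality gives $\Var X\le2w\mu$, and so (\ref{eq:main}) with $w$ in place of $\log\log w$. We know of no better earlier bound in this generality. Closest in spirit are \citet{GZ24} and \citet{G24}, who use decision trees to constrain the joint connectivity of a few vertices, and show that bond percolation cannot imitate site percolation. Indeed, the analog of (\ref{eq:main}) fails for site percolation, since closing the center of a star isolates all of its leaves at once.

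The structural fact behind our proofs is that \emph{in every configuration, an edge touches at most two clusters}. Section~\ref{sec:rooted} exploits it when the clusters can be found by exploring from a few known vertices. Section~\ref{sec:unrooted} exploits it when no such vertices are available. Each approach loses a logarithm, and Section~\ref{sec:main} composes the two.

\section{The rooted case}\label{sec:rooted}
Let $\omega=(\omega_e)_{e\in E}$ have a product law $\P=\prod_e\P_e$ on a finite product of finite sets. We discard values of probability zero. A \emph{decision tree} $T$ queries coordinates adaptively, none of them twice, and its \emph{transcript} $T(\omega)$ lists the queries and answers. A sequence of trees has \emph{load at most $r$ at $\omega$} if, on input $\omega$, no coordinate is queried by more than $r$ of them.

Let $\nu$ be any joint law of $\omega$ and of trees $T_1,\ldots,T_k$ drawn from a finite labeled list. Put $Z_i=(T_i,T_i(\omega))$ and, for $0\le j<k$,
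\[
c_j=\E_\nu\KL\Big(\nu\big(T_{j+1}(\omega)\in\cdot\mid Z_{\le j},T_{j+1}\big)\,\Big\|\,\P\big(T_{j+1}(\omega)\in\cdot\mid Z_{\le j}\big)\Big).
\]
Under $\P$ the trees are regarded as fixed, and the conditioning is on their transcripts. Thus $c_j$ is the relative entropy revealed by one more tree after $j$ have been run.

\begin{proposition}\label{prop:poly}
Suppose that under $\nu$, given $\omega$, the sequence $T_1,\ldots,T_k$ is exchangeable and has load at most $r$. Then there is a polynomial $q$ of degree at most $r-1$, with values in a Euclidean space, such that
\[
c_0=|q(0)|^2,\qquad c_j\ge|q(j)|^2\quad(0\le j<k).
\]
\end{proposition}
\begin{proof}
A \emph{node} $a$ is a tree from the list together with a partial transcript, after which the tree queries a coordinate $e(a)$. Let $R_{a,j}$ be the event that $T_{j+1}$ is this tree and reaches $a$. Let $F_{a,j}\subseteq R_{a,j}$ be the event that, in addition, none of $T_1,\ldots,T_j$ queries $e(a)$. We ignore nodes with $\nu(R_{a,0})=0$. For each possible answer $b$, put
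\[
\alpha_{ab}(j)=\nu(F_{a,j},\ \omega_{e(a)}=b),\qquad
\beta_{ab}(j)=\nu(F_{a,j})\,\P_{e(a)}(b).
\]
Expand $c_j$ by the chain rule along the run of $T_{j+1}$. A query already answered in $Z_{\le j}$ contributes nothing, and any other query has reference law $\P_{e(a)}$. Summing over the values of $Z_{\le j}$ with the log-sum inequality gives
\begin{equation}\label{eq:chain}
c_j\ge\sum_{a,b}d\big(\alpha_{ab}(j),\beta_{ab}(j)\big),\qquad
d(\alpha,\beta)=\alpha\log\frac\alpha\beta-\alpha+\beta,
\end{equation}
with equality for $j=0$. (The linear terms cancel in the sum over $b$.)

Split $R_{a,j}$ according to the number $J\le r-1$ of other trees that query $e(a)$. By exchangeability, the probability of each piece, jointly with $\omega_{e(a)}=b$, does not depend on $j$. Moreover, the positions of these $J$ trees are conditionally uniform among the other $k-1$ positions. They all come after position $j+1$ with probability
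\[
\binom{k-1-j}{J}\Big/\binom{k-1}{J}.
\]
This is a polynomial in $j$ of degree $J$, equal to $1$ at $j=0$. Hence $\alpha_{ab}$ and $\beta_{ab}$ are polynomials of degree at most $r-1$, and on $\{0,\ldots,k-1\}$ both are largest at $0$.

By Taylor's formula, $d(\alpha,\beta)=(\alpha-\beta)^2\kappa(\alpha,\beta)$, where
\[
\kappa(\alpha,\beta)=\int_0^1\frac{1-t}{t\alpha+(1-t)\beta}\,\mathd t
\]
decreases in both arguments. By (\ref{eq:chain}), we may therefore take
\[
q_{ab}(j)=\big(\alpha_{ab}(j)-\beta_{ab}(j)\big)\sqrt{\kappa(\alpha_{ab}(0),\beta_{ab}(0))}.\qedhere
\]
\end{proof}

\paragraph{Decoupling products.}
Suppose that each function $f_i\ge0$ reads a \emph{fixed} set of coordinates and that each coordinate is read at most $r$ times. Then $\E\prod_if_i\le\prod_i\|f_i\|_r$ by the inequality of \citet{F92}, which is dual to Shearer's lemma; see also \citet{GLSS15}. For adaptive queries, \citet{BIL12} proved large deviation bounds that depend on the depth of the trees. The next inequality does not involve the depth.\footnote{Relative entropy along an exploration has been used in percolation by \citet{DM23}.}

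\begin{proposition}\label{prop:holder}
Let $T_1,\ldots,T_k$ be fixed decision trees, let $f_i\ge0$ be a function of $T_i(\omega)$, and let $A$ be the event that the load is at most $r$. Then
\[
\E\Big[\pred{A}\prod_{i=1}^kf_i\Big]\le\prod_{i=1}^k\|f_i\|_{r^2}.
\]
In particular, in bond percolation, for any vertices $v_1,\ldots,v_k$ and any $f_i\ge0$,
\begin{equation}\label{eq:four}
\E\Big[\pred{C_{v_1},\ldots,C_{v_k}\text{ are distinct}}\prod_{i=1}^kf_i(C_{v_i})\Big]\le\prod_{i=1}^k\|f_i(C_{v_i})\|_4.
\end{equation}
\end{proposition}
\begin{proof}
Let $\nu$ be any law of $\omega$ supported on $A$, and let $\KL_i$ be the relative entropy of the law of $T_i(\omega)$ under $\nu$ with respect to its law under $\P$. Order the trees uniformly at random, independently of $\omega$. Then $kc_0=\sum_i\KL_i$, while $\sum_jc_j\le\KL(\nu\|\P)$ by the chain rule and data processing. Proposition~\ref{prop:poly} yields
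\[
\sum_i\KL_i\le\gamma_k\KL(\nu\|\P),
\]
where $\gamma_k$ is the best constant in $q(0)^2\le\gamma_k\,k^{-1}\sum_{j<k}q(j/k)^2$ over real polynomials of degree at most $r-1$. Adding trees that query nothing changes only $k$, so we may let $k\to\infty$. The space of polynomials is finite-dimensional, so $\gamma_k$ tends to the best constant in $q(0)^2\le\gamma\int_0^1q^2$. Expansion in Legendre polynomials shows that $\gamma=\sum_{j<r}(2j+1)=r^2$. Thus
\begin{equation}\label{eq:shearer}
\sum_i\KL_i\le r^2\KL(\nu\|\P).
\end{equation}
Let $M=\E[\pred A\prod_if_i]$, which we may assume positive, and give $\nu$ the density $\pred A\prod_if_i/M$. By (\ref{eq:shearer}) and the Gibbs variational principle,
\[
\log M=\sum_i\E_\nu\log f_i-\KL(\nu\|\P)
\le\sum_i\Big(\E_\nu\log f_i-\frac{\KL_i}{r^2}\Big)
\le\sum_i\log\|f_i\|_{r^2}.
\]
For (\ref{eq:four}), let $T_i$ explore $C_{v_i}$, querying exactly the edges of $E(C_{v_i})$. The load is at most $2$ whenever the clusters are distinct.
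\end{proof}

The exponent $4$ in (\ref{eq:four}) is optimal. Take the complete graph on $n$ vertices with $p=\lambda/n$, fix $k$ and $s\in(0,1)$, and let $f_i$ indicate that the cluster is a tree on $m=\lfloor sn/k\rfloor$ vertices. By the formulas of Cayley and Stirling, the left side of (\ref{eq:four}) equals
\[
\frac{(n-k)!\,\big(m^{m-2}p^{m-1}\big)^k}{(n-km)!\,((m-1)!)^k}\,(1-p)^{\binom n2-\binom{n-km}2-k(m-1)}=\mathe^{-nJ(s)+o(n)},
\]
where $J(s)=\int_0^s\psi(\lambda(1-t))\,\mathd t$ and $\psi(y)=y-1-\log y$. The same formula with one root gives $\E f_i=\mathe^{-nJ(s/k)+o(n)}$. If (\ref{eq:four}) holds with exponent $\gamma$, then $\gamma J(s)\ge kJ(s/k)$ for all $k$, and so $\gamma J(s)\ge s\psi(\lambda)$. Now take $\lambda=1+\eps$ and $s=3\eps/2$. As $\eps\to0$, we have $J(s)\sim3\eps^3/16$ and $s\psi(\lambda)\sim3\eps^3/4$, whence $\gamma\ge4$.

\paragraph{Decoupling with few roots.}
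The fourth roots in (\ref{eq:four}) lose too much when the events are rare. However, Proposition~\ref{prop:poly} also shows that if $k$ clusters coexist, then the first few of them barely interact.

\begin{proposition}\label{prop:roots}
Suppose that every $C\in\Q$ meets a fixed set of at most $N$ vertices, where $N\ge1$. For every integer $k\ge100(1+\log N)$,
\begin{equation}\label{eq:tail}
\P(X\ge k)\le\mathe\,(\mu/k)^3,\qquad \E(X-k)_+\le2\mu^3/k^2.
\end{equation}
Consequently, $\P(X>0)\gtrsim\min\{1,\mu/(1+\log N)\}$.
\end{proposition}
\begin{proof}
For the first bound, we may assume that $k\ge\mu$ and $\P(X\ge k)=\mathe^{-L}>0$. Assign to each $C\in\Q$ a root in the given set. Under $\nu$, draw $\omega$ from $\P(\cdot\mid X\ge k)$, choose a uniformly random sequence $C_1,\ldots,C_k$ of distinct clusters belonging to $\Q$, and let $T_i$ explore from the root of $C_i$. Then $Z_i$ and $C_i$ determine each other, and Proposition~\ref{prop:poly} applies with $r=2$. Put
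\[
D_j=\E_\nu\log\frac{\nu(C_1,\ldots,C_j)}{\P(C_1,\ldots,C_j)},
\]
where the denominator is the probability that these $j$ subgraphs are all clusters. The log-sum inequality and the definition of $\nu$ give, respectively,
\begin{equation}\label{eq:D}
D_1\ge-\log\mu,\qquad D_j\le L-\log\big(k(k-1)\cdots(k-j+1)\big).
\end{equation}
Let $H\le\log N$ be the Shannon entropy of $T_1$. Since conditioning reduces entropy,
\[
D_1=c_0-H,\qquad D_{j+1}-D_j=c_j-\mathrm{H}(T_{j+1}\mid Z_{\le j})\ge c_j-H.
\]
It follows that $S:=k^{-1}\sum_{j<k}|q(j)|^2\le H+D_k/k\le\log N+L/k$.

Write $q(j)=u+jv/(k-1)$ and $\bar q=u+v/2$. Then $S\ge|\bar q|^2+|v|^2/12$, and
\[
2\langle u,v\rangle=2\langle\bar q,v\rangle-|v|^2\ge-13|\bar q|^2-\tfrac{14}{13}|v|^2\ge-13S.
\]
Hence $c_j\ge c_0-13Sj/(k-1)$. Summing over $j=0,1,2,3$ gives $D_4\ge4D_1-78S/(k-1)$. Since $k\ge100$, we deduce from (\ref{eq:D}) that
\[
L-\log(0.94\,k^4)\ge-4\log\mu-\frac{78(\log N+L/k)}{k-1}\ge-4\log\mu-0.78-0.01L.
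\]
Thus $1.01L\ge4\log(k/\mu)-1$, which implies $L\ge3\log(k/\mu)-1$. This is the first bound in (\ref{eq:tail}). Summing it over the integers exceeding $k$ gives the second.

Finally, for any $k>0$,
\begin{equation}\label{eq:trunc}
\mu\le k\,\P(X>0)+\E(X-k)_+.
\end{equation}
With $k=\lceil100(1+\log N)\rceil$, this gives $\P(X>0)\ge\mu/(2k)$ if $\mu\le k/2$. If $\mu>k/2$, pass to a subfamily of $\Q$ whose mean count lies in $(k/2-1,k/2]$.
\end{proof}

\section{The unrooted case}\label{sec:unrooted}
In this section no decision trees are needed. Let $\varphi_i\ge0$ be finitely many functions on our product space, with $\varphi_i$ depending only on the coordinates in $S_i\subseteq E$. Call the family \emph{$r$-sparse} if
\[
\sum_{i:\,e\in S_i}\varphi_i(\omega)\le r\qquad\text{for all }e\text{ and all }\omega.
\]
A coordinate may belong to any number of the $S_i$. The indicators $I_C$, with the sets $E(C)$, are $2$-sparse. Sparsity is preserved when some coordinates are fixed.

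We first bound the total effect of revealing single coordinates. The truncation at level $z$ will be needed in Section~\ref{sec:main}.\footnote{Bounding the fluctuation of a sum over the edges touching a cluster is an idea of \citet{AKN87}, developed further by \citet{H20}. The exponential weights below appear in \citet{BT08}, and integrating over their parameter is the method of mixtures \citep{PKL04}.}

\begin{proposition}\label{prop:level}
For an $r$-sparse family, put
\[
y_e=\sum_{i:\,e\in S_i}\E[\varphi_i\mid\omega_e],\qquad m=\sum_{i:\,S_i\ne\emptyset}\E\varphi_i.
\]
If $0<z\le r$ and $\E y_e\le z$ for all $e$, then
\[
\sum_e\Var\big(\min\{y_e,z\}\big)\le700\,m\sqrt{rz}.
\]
\end{proposition}
\begin{proof}
By scaling, assume $r=1$. Put
\[
b_e=\E\min\{y_e,z\},\qquad a_e=\min\{y_e,z\}-b_e,\qquad W=\sum_e\E[y_ea_e]=\sum_e\E[(y_e-b_e)a_e].
\]
Pointwise, $a_e^2\le(y_e-b_e)a_e$. Hence $\sum_e\E a_e^2\le W$, and it suffices to bound $W$, which we may assume positive. Since $a_e,b_e\le z$, we also have $y_ea_e^2\le2z(y_e-b_e)a_e$.

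Let $v_e=a_e^2+\E a_e^2$, $h_i=\sum_{e\in S_i}a_e$ and $V_i=\sum_{e\in S_i}v_e$. For random variables $U_i$, write $\langle U\rangle=\sum_{i:\,S_i\neq\emptyset}\E[\varphi_iU_i]$. Then
\begin{equation}\label{eq:moments}
\langle1\rangle=m,\qquad\langle h\rangle=W,\qquad\langle V\rangle=\sum_e\E[y_ev_e]\le3zW.
\end{equation}

For $\theta>0$, let $\zeta_e=\exp(\theta a_e-\theta^2v_e/2)$. We have $\zeta_e\le\sqrt\mathe<2$. Also $\E\zeta_e\le1$, because $\mathe^{s-s^2/2}\le1+s+s^2/2$ for all real $s$. By independence and sparsity,
\begin{equation}\label{eq:tilt}
\big\langle V\mathe^{\theta h-\theta^2V/2}\big\rangle
\le2\sum_e\E\Big[v_e\sum_{i:\,e\in S_i}\varphi_i\prod_{f\ne e}\frac{\zeta_f}{\E\zeta_f}\Big]
\le2\sum_e\E v_e\le4W.
\end{equation}
Set $\eta=W/(2m)$, $\theta_0=1/(\eta\sqrt z)$ and
\[
U_i=V_i\int_{\theta_0}^\infty\mathe^{\theta h_i-\theta^2V_i/2}\,\frac{\theta_0}{\theta^2}\,\mathd\theta.
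\]
By (\ref{eq:tilt}), $\langle U\rangle\le4W$. Dropping the index $i$, we claim that pointwise
\begin{equation}\label{eq:point}
h\le\eta+\theta_0V+\frac{43\sqrt z}{\eta}\,U.
\end{equation}
Only the case $h>\max\{\eta,\theta_0V\}$ needs proof, and there $V>0$. On the interval $h/V\le\theta\le3h/(2V)$, the exponent is at least $3h^2/(8V)$. Using $\mathe^s\ge s^2/2$, we get
\[
U\ge V\cdot\frac{\theta_0V}{3h}\cdot\frac12\Big(\frac{3h^2}{8V}\Big)^2=\frac3{128}\,\theta_0h^3\ge\frac{3}{128}\,\frac{\eta h}{\sqrt z},
\]
which proves (\ref{eq:point}). Applying $\langle\cdot\rangle$ to it and using (\ref{eq:moments}) yields $W\le W/2+6m\sqrt z+344m\sqrt z$.
\end{proof}

\paragraph{Revealing all the coordinates.}
Let $n=|E|$, and reveal the coordinates in a uniformly random order independent of $\omega$.\footnote{This is the coordinate-by-coordinate localization scheme; see \citet{CE22}.} Let $\F_t$ record the first $t$ coordinates and their values. Let $u_i(t)$ be the number of coordinates of $S_i$ still hidden, and put
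\[
m_t=\sum_{i:\,u_i(t)>0}\E[\varphi_i\mid\F_t],\qquad \ell(s)=\sum_{j=1}^s\frac1j.
\]
While $u_i(t)>0$, the conditional expected decrease of $\ell(u_i(t))$ in one step is exactly $1/(n-t)$. Since the order is independent of $\omega$, it follows that
\begin{equation}\label{eq:harm}
\sum_{t=0}^{n-1}\frac{\E m_t}{n-t}=\sum_i\ell(|S_i|)\,\E\varphi_i.
\end{equation}

\begin{proposition}\label{prop:var}
For an $r$-sparse family,
\[
\Var\Big(\sum_i\varphi_i\Big)\le700\,r\sum_i\ell(|S_i|)\,\E\varphi_i.
\]
In particular, if $w\ge1$ and $w(C)\le w$ on $\Q$, then $\Var X\le1400(1+\log w)\mu$.
\end{proposition}
\begin{proof}
Condition on $\F_t$. If $e$ is revealed next, the martingale $\E[\sum_i\varphi_i\mid\F_t]$ changes by $y_e-\E y_e$, computed under the conditional law. Here $y_e\le r$. Proposition~\ref{prop:level} with $z=r$ bounds the conditional variance of the step by $700\,r\,m_t/(n-t)$. Now sum over $t$ and use (\ref{eq:harm}).
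\end{proof}

\paragraph{The infinite cluster.}
The size of the graph does not enter Proposition~\ref{prop:var}. As an application, on graphs of bounded degree the fluctuations of the infinite clusters are controlled by the mean size of the finite ones, up to logarithms and however close one is to criticality.

\begin{proposition}\label{prop:inf}
For independent bond percolation on an infinite, connected, locally finite graph, and any finite set $\Lambda$ of vertices,
\[
\Var\big|\{v\in\Lambda:|C_v|=\infty\}\big|\lesssim\sum_{v\in\Lambda}\E\big[w(C_v)\log^3(2w(C_v));\ |C_v|<\infty\big].
\]
\end{proposition}
\begin{proof}
The complementary count is $\sum_{j\ge0}F_j$, where $F_j$ is the sum of $|C\cap\Lambda|\,I_C$ over all $C$ with $2^j\le w(C)<2^{j+1}$. Each $F_j$ depends on finitely many edges. Its summands form a $2^{j+2}$-sparse family, since $|C|\le w(C)$. Hence $\Var F_j\lesssim2^j(j+1)\E F_j$. By the triangle inequality in $L^2$ and Cauchy--Schwarz,
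\[
\Var\sum_jF_j\lesssim\sum_j(j+1)^2\Var F_j\lesssim\sum_j2^j(j+1)^3\,\E F_j.
\]
It remains to note that $\E F_j=\sum_{v\in\Lambda}\P(2^j\le w(C_v)<2^{j+1})$.
\end{proof}

\section{Back to maxima: beyond the logarithm}\label{sec:main}
Together with the Paley--Zygmund inequality, Proposition~\ref{prop:var} gives (\ref{eq:main}) with $\log w$ in place of $\log\log w$. To do better, we watch for roots while revealing the edges. As long as no vertex is likely to lie in a cluster from $\Q$, Proposition~\ref{prop:level} keeps the conditional mean of $X$ nearly constant. So if that mean becomes large, it is typically carried by clusters through polylogarithmically many vertices. At that point Proposition~\ref{prop:roots} takes over.\footnote{Stopping at the first passage and bounding what happens afterwards follows the pattern of the inequality of \citet{HJ74}.}

\begin{proposition}[Main result]\label{prop:main}
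Consider independent bond percolation on a finite graph. Let $w\ge16$, and let $\Q$ be any property with $w(C)\le w$ for all $C\in\Q$. Then
\[
\P(X>0)\gtrsim\min\Big\{1,\frac{\mu}{\log\log w}\Big\}.
\]
\end{proposition}
\begin{proof}
Put
\[
\lambda=1+\log w,\qquad x=(1400\lambda)^{-2},\qquad K=\lceil200+4\log\lambda\rceil,\qquad N=\lceil20K/x\rceil.
\]
Then $K\lesssim\log\log w$ and $1+\log N\le19+\log K+2\log\lambda\le K$. If $\mu>K/100$, we may pass to a subfamily whose mean count lies in $[K/200,K/100]$. So assume $\mu\le K/100$. By (\ref{eq:trunc}), it suffices to prove that
\begin{equation}\label{eq:goal}
\E(X-100K)_+\le\mu/2.
\end{equation}

\emph{Finding roots.} Reveal the $n$ edges in random order as before, and call $\E[I_C\mid\F_t]$ the \emph{mass} of $C$ at time $t$. Initially, all members of $\Q$ are \emph{active}. At time $0$ and after each step, repeat the following for as long as possible: if the active $C$ containing some vertex $v$ have total mass greater than $x$, declare the first such $v$ a \emph{root} and \emph{retire} all those $C$. After this has been done at time $t$, let $Y_t$ be the total active mass and $R_t$ the set of all roots declared so far.

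Each mass is a martingale, and each new root removes more than $x$ from the active mass. Thus $Y_t+x|R_t|$ is a supermartingale whose initial value is at most $\mu$. For any stopping time $\tau\le n$, we get
\begin{equation}\label{eq:R}
\E|R_\tau|\le\mu/x.
\end{equation}

\emph{The active mass.} Condition on $\F_t$, and define $y_e$ as in Proposition~\ref{prop:level} for the active indicators and the hidden edges. The active $C$ touching an edge contain one of its two endpoints, so their total mass is at most $2x$ after every round of retirements. In particular, $\E y_e\le2x$. If $e$ is revealed next, the masses of the other $C$ do not change. Therefore
\[
0\le Y_{t+1}\le Y_t-\E y_e+\min\{y_e,2x\}\le Y_t+\min\{y_e,2x\}-\E\min\{y_e,2x\}.
\]
Square this and apply Proposition~\ref{prop:level} with $r=2$ and $z=2x$. The result is
\[
\E[Y_{t+1}^2\mid\F_t]\le Y_t^2+1400\sqrt x\,\frac{m_t}{n-t},
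\]
where $m_t$ may be computed for the whole family $\Q$. By (\ref{eq:harm}) and the choice of $x$, every stopping time $\tau\le n$ satisfies
\begin{equation}\label{eq:Y}
\E Y_\tau^2\le\mu^2+\mu.
\end{equation}

\emph{Stopping.} The martingale $M_t=\E[X\mid\F_t]$ starts below $K$ and has steps of size at most $2$. Let $\tau$ be the first time that $M_t\ge K$, with $\tau=n$ if there is none. Then $M_\tau\le2K$. Put
\[
B=\{M_\tau\ge K\},\qquad B'=B\cap\{|R_\tau|>N\}.
\]
By Markov's inequality and (\ref{eq:R}), $\P(B)\le\mu/K$ and $\P(B')\le\mu/(20K)$. Outside $B$, we have $X=M_n<K$. Split $X=X^{\rm act}+X^{\rm ret}$ according to the status of each $C$ at time $\tau$. Then
\[
(X-100K)_+\le X\pred{B'}+X^{\rm act}\pred{B}+(X^{\rm ret}-100K)_+\pred{B\setminus B'}.
\]
The first term has expectation $\E[M_\tau;B']\le\mu/10$. By (\ref{eq:Y}) and Cauchy--Schwarz, the second has expectation
\[
\E[Y_\tau;B]\le\mu\sqrt{(\mu+1)/K}\le\mu/8.
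\]
For the third, condition on $\F_\tau$. The conditional law is again independent bond percolation, with $p_e\in\{0,1\}$ on the revealed edges. On $B\setminus B'$, every retired $C$ contains one of at most $N$ roots, and $X^{\rm ret}$ has conditional mean at most $2K$. As $100K\ge100(1+\log N)$, the bound (\ref{eq:tail}) applies. The third term thus has expectation at most
\[
\frac{2(2K)^3}{(100K)^2}\cdot\frac\mu K\le\frac{\mu}{500}.
\]
Adding the three estimates proves (\ref{eq:goal}).
\end{proof}

The result extends to infinite locally finite graphs by exhausting $\Q$ with finite subfamilies.

\paragraph{Decoupling the maximum.}
We can now compare maxima with their independent versions. The comparison holds for the whole binomial process generated by repeated samples, uniformly in their number. The case $d=1$ below is the maximum of a function over the clusters of one configuration.

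\begin{proposition}\label{prop:max}
Let $w\ge16$, and let $g\ge0$ be a function on the connected subgraphs of a finite graph that vanishes when $w(C)>w$. Draw $d$ independent percolation configurations from the same law, and let $N_C$ be the number in which $C$ is a cluster. Let the $\tilde N_C$ be mutually independent, each distributed as $N_C$. Then
\[
\frac{1}{\log\log w}\,\E\max_Cg(C)\tilde N_C\;\lesssim\;\E\max_Cg(C)N_C\;\le\;\frac{\mathe}{\mathe-1}\,\E\max_Cg(C)\tilde N_C.
\]
\end{proposition}
\begin{proof}
The upper bound holds for any nonnegative integrable variables and their independent version \citep[Proposition 3]{K23}. For the lower bound, let $(\tilde I_C)$ be the independent version of $(I_C)$. By Proposition~\ref{prop:main} and the union bound, there is a $\delta\in(0,1]$ with $\delta\gtrsim1/\log\log w$ such that
\[
\P\Big(\sum_{C\in\Q}I_C>0\Big)\ge\delta\,\P\Big(\sum_{C\in\Q}\tilde I_C>0\Big)
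\]
for every $\Q$ in the support of $g$. For fixed $b_C\ge0$ and $s\ge0$, the event $\{\max_Cg(C)(b_C+I_C)>s\}$ is either certain or of the form on the left. So its probability does not increase if $(I_C)$ is replaced by $(\xi\tilde I_C)$, where $\xi$ is an independent $\mathrm{Bernoulli}(\delta)$ variable. Make this replacement in each of the $d$ samples in turn, and integrate over $s$. Jensen's inequality in the $\xi_j$ then gives
\[
\E\max_Cg(C)N_C\ge\E\max_Cg(C)\sum_{j=1}^d\xi_j\tilde I_C^{(j)}\ge\delta\,\E\max_Cg(C)\tilde N_C.\qedhere
\]
\end{proof}

\paragraph{Network reliability.}
Let $S$ be a set of at least two terminals in a finite graph, and let $\kappa_S$ be the number of clusters meeting $S$. Fix $o\in S$, and let $\Q$ consist of the connected subgraphs that meet $S$ and avoid $o$, so that $X=\kappa_S-1$. Propositions~\ref{prop:roots} and~\ref{prop:main} give
\[
\min\Big\{1,\frac{\E\kappa_S-1}{\min\{\log|S|,\ \log\log(|E|+16)\}}\Big\}\;\lesssim\;\P(\kappa_S>1)\;\le\;\E\kappa_S-1.
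\]
Thus, if independent link failures disconnect the terminals with probability below a small universal constant, then the expected number of pieces given a disconnection is $O(\log\log(|E|+16))$.

\paragraph{The remaining factor.}
Some loss in (\ref{eq:main}) is unavoidable: on a single edge, the number of isolated vertices has $\P(X>0)=\mu/2$. We conjecture that a constant loss suffices, so that $\P(X>0)\gtrsim\min\{1,\mu\}$ for every graph and every property.

\begin{thebibliography}{99}

\bibitem[Aizenman et~al.(1987)]{AKN87}
M.~Aizenman, H.~Kesten, and C.~M. Newman.
Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation.
\emph{Communications in Mathematical Physics}, 111, 1987.

\bibitem[Beck et~al.(2012)]{BIL12}
C.~Beck, R.~Impagliazzo, and S.~Lovett.
Large deviation bounds for decision trees and sampling lower bounds for AC$^0$-circuits.
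In \emph{FOCS}, 2012.

\bibitem[Bercu and Touati(2008)]{BT08}
B.~Bercu and A.~Touati.
Exponential inequalities for self-normalized martingales with applications.
\emph{Annals of Applied Probability}, 18, 2008.

\bibitem[Blanchard et~al.(2024)]{BCK24}
M.~Blanchard, D.~Cohen, and A.~Kontorovich.
Correlated binomial process.
In \emph{COLT}, 2024.

\bibitem[Chen and Eldan(2022)]{CE22}
Y.~Chen and R.~Eldan.
Localization schemes: a framework for proving mixing bounds for Markov chains.
In \emph{FOCS}, 2022.

\bibitem[Chollete et~al.(2023)]{CPK23}
L.~Chollete, V.~de~la Pe\~na, and M.~Klass.
The price of independence in a model with unknown dependence.
\emph{Mathematical Social Sciences}, 123, 2023.

\bibitem[de~la Pe\~na et~al.(2004)]{PKL04}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai.
Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws.
\emph{Annals of Probability}, 32, 2004.

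\bibitem[Dewan and Muirhead(2023)]{DM23}
V.~Dewan and S.~Muirhead.
Upper bounds on the one-arm exponent for dependent percolation models.
\emph{Probability Theory and Related Fields}, 185, 2023.

\bibitem[Finner(1992)]{F92}
H.~Finner.
A generalization of H\"older's inequality and some probability inequalities.
\emph{Annals of Probability}, 20, 1992.

\bibitem[Gavinsky et~al.(2015)]{GLSS15}
D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan.
A tail bound for read-$k$ families of functions.
\emph{Random Structures \& Algorithms}, 47, 2015.

\bibitem[Gladkov(2024)]{G24}
N.~Gladkov.
Percolation inequalities and decision trees.
arXiv preprint, 2024.

\bibitem[Gladkov and Zimin(2024)]{GZ24}
N.~Gladkov and A.~Zimin.
Bond percolation does not simulate site percolation.
arXiv preprint, 2024.

\bibitem[Hoffmann-J{\o}rgensen(1974)]{HJ74}
J.~Hoffmann-J{\o}rgensen.
Sums of independent Banach space valued random variables.
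\emph{Studia Mathematica}, 52, 1974.

\bibitem[Hutchcroft(2020)]{H20}
T.~Hutchcroft.
Locality of the critical probability for transitive graphs of exponential growth.
\emph{Annals of Probability}, 48, 2020.

\bibitem[Kontorovich(2023)]{K23}
A.~Kontorovich.
Decoupling maximal inequalities.
arXiv:2302.14150, 2023.

\bibitem[van~den Berg and Kesten(1985)]{BK85}
J.~van~den Berg and H.~Kesten.
Inequalities with applications to percolation and reliability.
\emph{Journal of Applied Probability}, 22, 1985.

\end{thebibliography}
\end{document}
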